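# On unregularized Radon–Nikodym differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mean matching (KMM) estimates the values of a Radon–Nikodym derivative $dq/dp$ at a sample of size $n$ from $p$. It minimizes a kernel discrepancy over weights in $[0,B]$ and uses no penalty. We determine when these weights converge in mean square. We assume that both densities are bounded above and below on a cube in $\mathbb R^d$, that $B>\sup dq/dp$, that the sample from $q$ has size at least proportional to $n$, and that the kernel is a nonconstant scale mixture of Gaussians. Then the weights converge if and only if $K(x,x)-K(x,y)$ varies slowly as $|x-y|\to0$. In particular, they converge for no Hölder continuous kernel of this class. For Gaussian and inverse multiquadric kernels and finite $B$, all but $o(n)$ weights equal $0$ or $B$, and their limit law is that of rejection sampling. For Matérn kernels, a vanishing penalty restores convergence exactly when the regularized Christoffel function is $o(n)$.

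## 1. Introduction

This paper asks whether a Radon–Nikodym derivative $\beta=dq/dp$ can be recovered by a kernel method that has no regularization parameter.

In covariate shift adaptation and causal inference, $\beta$ is needed only at the sample from $p$, where its values serve as weights. A standard way to compute such weights is the kernel mean matching of Huang et al. (2006). It chooses weights in $[0,B]$ that bring the kernel mean of this sample as close as possible to the kernel mean of a sample from $q$. Nguyen, Zellinger and Pereverzyev (2023) describe KMM as Ivanov's method of quasi-solutions, and the method KuLSIF of Kanamori et al. (2012) as Lavrentiev's method, for the same ill-posed equation. They prove error bounds for Lavrentiev's method and other spectral schemes in terms of source conditions and the regularized Christoffel function. Regularized estimators are studied further by Zellinger et al. (2023), Gruber et al. (2024) and Liu and Guo (2026).

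These analyses do not cover KMM. Its population version recovers $\beta$ for every universal kernel (Gretton et al., 2009). Averages weighted by KMM converge, with rates given by Yu and Szepesvári (2012) and Li et al. (2020), but this is only weak convergence of the weights. Cortes et al. (2008) bound the error of the weights through the smallest eigenvalue of the Gram matrix, and their bound need not tend to zero. Convergence of balancing weights is known when a quadratic penalty is added (Hirshberg and Wager, 2021). To our knowledge, it has not been decided whether the KMM weights themselves converge to $\beta$. The question matters even if only averages are wanted, since the mean square of the weights determines the variance of a weighted average.

In the present paper we decide it for all nonconstant continuous radial kernels that are positive definite in every dimension. We work on a cube of fixed dimension, with densities bounded above and below, $B>\sup\beta$, and a sample from $q$ at least proportional in size to the sample from $p$. No smoothness of $\beta$ is assumed.

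Theorem 12 shows that KMM is consistent if and only if $K(x,x)-K(x,y)$ is slowly varying. This excludes the Gaussian, Laplace, Matérn and inverse multiquadric kernels, even when $p=q$. If $p\ne q$, no deterministic sequence of bandwidths repairs the Gaussian kernel (Corollary 14). Theorem 13 gives the exact order of the penalty needed for Matérn kernels. Theorem 18 finds the limit law of the weights for Gaussian and inverse multiquadric kernels: the effective sample size is asymptotically $n/B$, whatever $\beta$ is. We close with examples and with the consequence for importance-weighted averages.

## 2. Assumptions and auxiliaries

Let $x_1,\dots,x_n$ and $x_1',\dots,x_m'$ be independent i.i.d. samples from probability measures $p$ and $q$. We call them the source and the target sample. Limits of random quantities are limits in probability as $n\to\infty$.

**Assumption 1** *The measure $p$ lives on $\mathbf X=[0,1]^d$ and has a Lebesgue density bounded above and below by positive constants. The derivative $\beta=dq/dp$ satisfies $0<b\le\beta\le b_0<\infty$. The size $m=m(n)$ is such that $n/m$ is bounded.*

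**Assumption 2** *For a finite positive measure $\Lambda$ on $[0,\infty)$ that is not concentrated at $0$,*
$$K(x,y)=\kappa(|x-y|)=\int e^{-t|x-y|^2}\,\Lambda(dt).$$

Both assumptions are in force throughout. By Schoenberg (1938), Assumption 2 describes exactly the class of radial kernels named in the introduction. We write $\mathcal H_K$ for the reproducing kernel Hilbert space and put
$$\bar\Lambda(t)=\Lambda([t,\infty)),\qquad t_n=n^{2/d},\qquad \Gamma_k=\int\min(1,t/t_n)^k\,\Lambda(dt).$$
A Gaussian with parameter $t_n$ has the width of a typical gap in the source sample.

For a signed measure $\mu$ on $\mathbf X$ let
$$\|\mu\|_t^2=\iint e^{-t|x-y|^2}\mu(dx)\mu(dy),\qquad \|\mu\|_K^2=\int\|\mu\|_t^2\,\Lambda(dt).$$
Thus $\|\mu\|_K$ is the $\mathcal H_K$-norm of $\int K(\cdot,y)\mu(dy)$. We write $\Pi_k$ for the polynomials of degree at most $k$. The letters $c,C$ denote positive constants that do not depend on $n$. In an expression $C^k$, the constant does not depend on $k$ either.

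We need three facts about polynomials.

**Lemma 3** *Divide $\mathbf X$ into a grid of cubes $Q$ of side $\ell$. For an integer $k\ge1$ put*
$$\psi_{Q,t}(y)=\inf_{P\in\Pi_{2k+d}}\ \sup_{x\in Q}\big|e^{-t|x-y|^2}-P(x)\big|.$$
*Then, with $C$ depending only on $d$,*
$$\sup_y\sum_Q\psi_{Q,t}(y)+\max_Q\ \ell^{-d}\!\int\psi_{Q,t}(y)\,dy\le C^k\min(1,t\ell^2/k)^k .$$

**Proof** The case $t=0$ is trivial. Cramér's inequality for Hermite functions gives, for each unit vector $e$,
$$|\partial_e^je^{-t|x|^2}|\le2(2t)^{j/2}\sqrt{j!}\;e^{-t|x|^2/2}.$$
Put $u=t\ell^2$. Take for $P$ either zero or the Taylor polynomial with remainder of order $j=2k+d$. Then
$$\psi_{Q,t}(y)\le\min\{1,(Cu/k)^{k+d/2}\}\,e^{-t\operatorname{dist}(y,Q)^2/2}.$$
The sum of the last factor over $Q$ is at most $C(1+u^{-d/2})$. So is $\ell^{-d}$ times its integral in $y$. The claim follows by treating $u\le k$ and $u>k$ separately. ∎

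We put $\psi_Q=\int\psi_{Q,t}\,\Lambda(dt)$. The uniform distance on $Q$ from $K(\cdot,y)$ to $\Pi_{2k+d}$ is at most $\psi_Q(y)$.

**Lemma 4** *For $k\ge1$, $P\in\Pi_k$, $x_0\in\mathbf X$ and $t>0$,*
$$\Big|\int P(x)e^{-t|x-x_0|^2}\mu(dx)\Big|\le C^k\max(1,k/t)^{k/2}\,\sup_{\mathbf X}|P|\ \|\mu\|_t .$$

**Proof** Expanding $e^{2t\langle x-x_0,y-x_0\rangle}$ gives
$$\|\mu\|_t^2=\sum_{\alpha\in\mathbb N_0^d}\frac{(2t)^{|\alpha|}}{\alpha!}\Big(\int(x-x_0)^\alpha e^{-t|x-x_0|^2}\mu(dx)\Big)^2 .$$
The absolute values of the Taylor coefficients of $P$ at $x_0$ sum to at most $C^k\sup_{\mathbf X}|P|$. This follows from Bernstein's growth estimate in each variable and Cauchy's formula. It remains to use $\alpha!\le k^{|\alpha|}$ for $|\alpha|\le k$. ∎

In particular, $\|\mu\|_K=0$ implies $\mu=0$. Hence Gram matrices of distinct points are positive definite, and $\mathcal H_K$ is dense in $L_2(p)$.

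**Lemma 5** *For each $\alpha\in(0,1)$ there are constants $A_\alpha,c_\alpha>0$ and $C_\alpha\ge1$ with the following property. Let $Q\subset\mathbf X$ be a cube and $k\ge1$. Let $Z$ consist of $N\ge A_\alpha k^d$ independent points drawn from $p$ conditioned on $Q$. With probability at least $1-e^{-c_\alpha N}$,*
$$\sup_Q|P|\le C_\alpha^k\max_{Z'}|P|\qquad\text{for all }P\in\Pi_k\text{ and all }Z'\subset Z\text{ with }|Z'|\ge\alpha N. \tag{1}$$

**Proof** The sets $\{P^2\le u\}$ form a class of VC dimension at most $Ck^d$. The largest difference between their empirical and true probabilities therefore has expectation at most $C\sqrt{k^d/N}$ (Vershynin, 2018, Section 8.3). For large $A_\alpha$, the bounded differences inequality makes this difference at most $\alpha/2$ with the stated probability.

On that event, $E=\{x\in Q:|P(x)|\le\max_{Z'}|P|\}$ has volume $|E|\ge c\alpha|Q|$. Now apply the Remez inequality of Brudnyi and Ganzburg (1973), $\sup_Q|P|\le(4d|Q|/|E|)^k\sup_E|P|$. ∎

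We call $Z$ *$(k,\alpha)$-norming* if (1) holds. If a function $f$ equals a constant $a$ on such a subset $Z'$, then (1) applied to $P-a$ gives
$$\sup_Q|f-a|\le2C_\alpha^k\inf_{P\in\Pi_k}\sup_Q|f-P|. \tag{2}$$

## 3. General matching scheme and comparison weights

### 3.1 General matching scheme

For $w\in\mathbb R^n$ put
$$\|w\|_n^2=\frac1n\sum_{i=1}^nw_i^2,\qquad \mu_w=\sum_{i=1}^nw_i\delta_{x_i}-\frac nm\sum_{j=1}^m\delta_{x_j'}.$$
We also write $\beta$ for the vector $(\beta(x_i))_{i\le n}$. Fix $B\in(b_0,\infty]$ and any sequence $\epsilon_n\in[0,\infty]$. Given $\lambda_n\ge0$, let $\hat w$ minimize
$$J(w)=\|\mu_w\|_K^2+n^2\lambda_n\|w\|_n^2 \tag{3}$$
subject to
$$0\le w_i\le B,\qquad \Big|\frac1n\sum_iw_i-1\Big|\le\epsilon_n. \tag{4}$$
The vector $\mathbf 1$ is feasible, and the minimizer is almost surely unique.

*KMM* is the case $\lambda_n=0$. We also consider the *unconstrained scheme*, in which (4) is dropped. For $\lambda_n>0$ it returns the values at the source points of the Lavrentiev estimator
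$$(\lambda_nI+S_{X_p}^*S_{X_p})^{-1}S_{X_q}^*S_{X_q}\mathbf 1,$$
where $S_{X_p},S_{X_q}$ are the sampling operators of Nguyen et al. (2023). As in their experiments, we measure the error by the mean-square deviation
$$\mathrm{MSD}=\|\hat w-\beta\|_n^2 .$$
The weights are *consistent* if $\mathrm{MSD}\to0$.

Put $\hat\mu=\mu_{\hat w}$, and define the residual $r=\int K(\cdot,y)\hat\mu(dy)$. An index $i$ is *free* if $0<\hat w_i<B$. In the unconstrained scheme every index counts as free.

**Lemma 6** *There is a number $a$ with $a\hat\mu(\mathbf X)\le0$ such that*
$$r(x_i)+n\lambda_n\hat w_i=a\qquad\text{for every free }i.$$
*If $\mathrm{MSD}\le\eta^2$, then all but $C\eta^2n$ indices are free.*

**Proof** The left side is half the partial derivative $\partial_iJ(\hat w)$. A small amount of weight can be moved in either direction between two free indices, so these derivatives agree. If $\hat\mu(\mathbf X)=\sum_i\hat w_i-n$ is positive, a free weight can be decreased, and so $a\le0$. The negative case is symmetric. If no index is free, take $a=0$. Finally, an index that is not free has $|\hat w_i-\beta(x_i)|\ge\min(b,B-b_0)$. ∎

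### 3.2 Comparison weights

Our upper bounds compare $\hat w$ with weights that match polynomial moments on small cubes. Local polynomial reproduction is a standard device in scattered data approximation (Wendland, 2005). Here a random partition accommodates the gaps in the sample.

**Lemma 7** *Fix an integer $k\ge1$ and $0<\eta<\min(b,B-b_0)$. There are weights $\tilde w$ and variables $Y_n=O_P(1)$ such that, with probability tending to one, $\max_i|\tilde w_i-\beta(x_i)|\le\eta$, $\sum_i\tilde w_i=n$, and*
$$\|\mu_{\tilde w}\|_t^2\le Y_n\,n\min(1,t/t_n)^k\qquad\text{for all }t\ge0 .$$

**Proof** Fix a basis $(P_l)$ of $\Pi_{2k+d}$ that is orthonormal on the unit cube, and transplant it to each dyadic cube $Q$. Put $N_Q=n|Q|$. Call $Q$ *regular* if:

1. the matrix $\big(N_Q^{-1}\sum_{x_i\in Q}P_l(x_i)P_{l'}(x_i)\big)_{l,l'}$ has smallest eigenvalue at least $c$;
2. $|\int_QP_l\,d\mu_\beta|\le N_Q^{3/4}$ for all $l$;
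3. $\#\{i:x_i\in Q\}+\frac nm\#\{j:x_j'\in Q\}\le CN_Q$.

The integrals in item 2 have mean zero and variance at most $CN_Q$. All the sums have bounded independent terms. For suitable $c,C$ and $N_Q\ge1$, Bernstein's inequality shows that $Q$ is irregular with probability at most $Ce^{-c\sqrt{N_Q}}$.

On a regular cube, items 1 and 2 give $P_Q\in\Pi_{2k+d}$ with $\sup_Q|P_Q|\le CN_Q^{-1/4}$ such that the weights $\tilde w_i=\beta(x_i)+P_Q(x_i)$ satisfy
$$\int_QP\,d\mu_{\tilde w}=0\qquad(P\in\Pi_{2k+d}).$$
Choose $N_0\ge1$ with $CN_0^{-1/4}\le\eta$. The cube $\mathbf X$ is regular with probability tending to one. Starting from $\mathbf X$, split a cube whenever $N_Q\ge2^dN_0$ and all its children are regular. The terminal cubes are regular and have $N_Q\ge N_0$. Define $\tilde w$ on them as above. This gives the first two assertions.

Let $H_N$ be the number of terminal cubes with $N_Q=N$, and let $\mu^{(N)}$ be the restriction of $\mu_{\tilde w}$ to their union. Their side satisfies $\ell^2=N^{2/d}/t_n$, and each carries total variation at most $CN$. The vanishing moments and Lemma 3 give
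$$\|\mu^{(N)}\|_t^2\le CN\int\sum_Q\psi_{Q,t}\,d|\mu^{(N)}|\le CN^{2+2k/d}H_N\min(1,t/t_n)^k .$$
So we may take $\sqrt{Y_n}=C\sum_NN^{1+k/d}\sqrt{H_N/n}$. At most one level has $N_0\le N<2^dN_0$, and there $H_N\le n$. At every other level a terminal cube has an irregular child, so $\mathbb EH_N\le Cne^{-c\sqrt N}$. Hence $\mathbb E\sqrt{Y_n}$ is bounded. ∎

The weights $\tilde w$ satisfy (4). Therefore, for every fixed $k$,
$$\|\hat\mu\|_K^2+n^2\lambda_n\|\hat w\|_n^2\le O_P(n\Gamma_k)+n^2\lambda_n\|\tilde w\|_n^2 . \tag{5}$$

**Lemma 8** *Suppose that $\lambda_n\to0$ and $\|\hat w\|_n=O_P(1)$. Then $n^{-1}\sum_i\hat w_if(x_i)\to\int f\,dq$ for every $f\in L_2(p)$, and*
$$\mathrm{MSD}=\|\hat w\|_n^2-\int\beta^2dp+o_P(1). \tag{6}$$

**Proof** By (5), $\|\hat\mu\|_K/n\to0$. This proves the first claim for $f\in\mathcal H_K$. It extends to $L_2(p)$ by density and the Cauchy–Schwarz inequality. Taking $f=\beta$ and expanding the square gives (6). ∎

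## 4. Error estimates at the sample points

We start with upper bounds. The components of $K$ with $t\gg t_n$ contribute almost only to the diagonal of the Gram matrix, so they act like a penalty. Put
$$\rho_k=\int\min\{(t/t_n)^k,(t_n/t)^{d/2}\}\,\Lambda(dt).$$

**Proposition 9** (Upper bounds).

1. *If $\lambda_n\to0$ and $\Gamma_k=o(n\lambda_n)$ for some $k$, then the weights are consistent, with or without the constraints (4).*
2. *Consider KMM. If $\rho_k=O(\bar\Lambda(t_n))$ for some $k$, then $\mathrm{MSD}=O_P(1)$. If $\rho_k=o(\bar\Lambda(t_n))$ for some $k$, then the weights are consistent.*

**Proof** In the first case, (5) gives $\|\hat w\|_n\le\|\beta\|_{L_2(p)}+\eta+o_P(1)$ for every small $\eta$. Consistency follows from (6).

For the second, write $K=K_-+K_+$, where $K_+$ collects the components with $t\ge t_n$. Put
$$\tau=K_+(x,x)=\bar\Lambda(t_n),\qquad \rho=\int_{[t_n,\infty)}(t_n/t)^{d/2}\Lambda(dt),\qquad g_i=\frac nm\sum_jK_+(x_i,x_j').$$
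Note that $\rho\le\min(\tau,\rho_k)$. Up to a term independent of $w$,
$$J(w)=\|\mu_w\|_{K_-}^2+\tau\sum_iw_i^2+\sum_{i\ne i'}w_iw_{i'}K_+(x_i,x_{i'})-2\sum_iw_ig_i .$$
We have $0\le K_+\le\tau$ and $n\int K_+(x,y)\,dy\le C\rho$. Consequently,
$$\mathbb E\sum_{i\ne i'}K_+(x_i,x_{i'})\le Cn\rho,\qquad \mathbb Eg_i^2\le C\rho^2+C\tau\rho\le C\tau\rho .$$
Let $w$ be feasible, with entries bounded by a constant. In $J(\hat w)\le J(w)$, drop the first and third terms on the left and the last term on the right. This gives
$$\tau\|\hat w\|_n^2-2\|g\|_n\|\hat w\|_n\le\tau\|w\|_n^2+O_P(\rho)+n^{-1}\|\mu_w\|_{K_-}^2,$$
and hence
$$\|\hat w\|_n\le\|w\|_n+O_P\big(\sqrt{\rho/\tau}\big)+\|\mu_w\|_{K_-}/\sqrt{n\tau}. \tag{7}$$
For $w=\tilde w$, Lemma 7 gives $\|\mu_w\|_{K_-}^2=O_P(n\rho_k)$. Both claims now follow from (7) and (6). ∎

We turn to lower bounds. In the next two propositions $\Lambda$ may depend on $n$. The first applies when a fixed share of the kernel lives at the scale of the sample gaps. The equations of Lemma 6 then detect clusters of source points.

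**Proposition 10** (Lower bound at the sampling scale). *Suppose that, for fixed $k$ and $A\ge1$ and along a sequence of $n$,*
$$\Gamma_k+n\lambda_n\le A\,\Lambda([t_n/A,At_n]). \tag{8}$$
*Then for each $\varepsilon\in(0,1)$ there is $\eta>0$ such that $\limsup\mathbb P(\mathrm{MSD}\le\eta^2)\le\varepsilon$ along this sequence. This holds with or without the constraints (4).*

**Proof** Multiplying $\Lambda$ and $\lambda_n$ by the same number does not change $\hat w$. So assume $\Lambda([t_n/A,At_n])=1$. Use the grid of side $\ell=1/\lfloor n^{1/d}\rfloor$, for which $1\le t_n\ell^2\le4$. By Lemma 3 and (8),
$$\sum_Q\psi_Q\le C,\qquad n\int\psi_Q(y)\,dy\le C,\qquad n\lambda_n\le C. \tag{9}$$

*Step 1: a difference formula.* Rescale a grid cube to the unit cube. The kernel becomes a Gaussian mixture whose mixing measure $\Lambda'$ satisfies
$$\int\min(1,u)^k\Lambda'(du)\le C,\qquad \Lambda'([1/A,4A])\ge1 .$$
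Fix distinct interior points $z_1,\dots,z_D$ such that $z_2,\dots,z_D$ are unisolvent for $\Pi_{2k+d}$. For each configuration $z'$ near $z$, there is a unique vector $\sigma(z')$ with $\sigma_1(z')=1$ such that $\sum_l\sigma_l(z')\delta_{z_l'}$ annihilates $\Pi_{2k+d}$. It is a Lipschitz function of $z'$. Write $\sigma_l=\sigma_l(z)$ and
$$F_u(y,z')=\sum_l\sigma_l(z')e^{-u|y-z_l'|^2}.$$
We claim that there are $c_1,\delta>0$ independent of $n$, and an index $l_*$ that may depend on $n$, such that
$$\sigma_{l_*}\int F_u(y,z')\,\Lambda'(du)\ge c_1\qquad\text{if }|y-z_{l_*}|\le\delta\text{ and }\max_l|z_l'-z_l|\le\delta. \tag{10}$$

Let $U\ge4A$. The quantity $\sum_l\sigma_lF_u(z_l,z)=\|\sum_l\sigma_l\delta_{z_l}\|_u^2$ is nonnegative. On $[1/A,4A]$ it is bounded below by a positive constant. Hence, for some $l_*$ and with $c_1$ independent of $U$ and $n$,
$$\sigma_{l_*}\int_{[0,U]}F_u(z_{l_*},z)\,\Lambda'(du)\ge3c_1.$$
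The terms of order less than $k$ in the power series of $F_u$ in $u$ vanish. So for $u\le U$, the Lipschitz constant of $F_u$ in $(y,z')$ is at most $C(U)\min(1,u)^k$.

For $u>U$ and small $\delta$, the term $l=l_*$ of $\sigma_{l_*}F_u(y,z')$ is nonnegative, and the other terms have total size at most $Ce^{-cU}$. Choosing first $U$ large and then $\delta$ small proves (10). We also take $\delta$ so small that the balls of radius $\delta$ about the $z_l$ are disjoint and lie in the unit cube.

*Step 2: many cubes contain a cluster.* Fix an integer $M$, to be chosen below. Call a grid cube *marked* if, after rescaling, it has exactly $M$ source points in the ball about $z_{l_*}$, one in each of the other balls, and none elsewhere.

For large $n$, each cube is marked with probability at least $c(M)>0$. Thus the number $H$ of marked cubes has $\mathbb EH\ge c'(M)n$. Moving one point changes $H$ by at most $2$. By the Efron–Stein inequality, $H\ge\mathbb EH/2$ with probability tending to one.

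Put
$$Z_Q=\sum_{x_i\notin Q}\psi_Q(x_i)+\frac nm\sum_j\psi_Q(x_j').$$
Given that $Q$ is marked, the source points outside $Q$ are drawn from $p$ conditioned on $\mathbf X\setminus Q$. So (9) gives $\mathbb E[Z_Q\mid Q\text{ marked}]\le C$, with $C$ independent of $M$. By Markov's inequality, the sum of $Z_Q$ over the marked cubes is at most $C\,\mathbb EH/\varepsilon$ with probability at least $1-\varepsilon$. Therefore, with probability at least $1-\varepsilon-o(1)$, at least $\mathbb EH/4$ marked cubes have $Z_Q\le4C/\varepsilon$.

*Step 3: clusters violate Lemma 6.* In a marked cube choose one source point $x_{i_l}$ from each ball, and let $z'$ be the rescaled configuration. Put
$$f_Q=\sum_l\sigma_l(z')K(\cdot,x_{i_l}),\qquad \Theta_Q(w)=\int f_Q\,d\mu_w+n\lambda_n\sum_l\sigma_l(z')w_{i_l}.$$
The vanishing moments give $|f_Q|\le C\psi_Q$. For the cubes found in Step 2, (9) and (10) yield
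$$\sigma_{l_*}\Theta_Q(\beta)\ge c_1bM-C/\varepsilon .$$
Choose $M$ so large that $|\Theta_Q(\beta)|\ge1$ for these cubes.

If all the indices $i_l$ are free, Lemma 6 gives $\Theta_Q(\hat w)=a\sum_l\sigma_l(z')=0$. When $\mathrm{MSD}\le\eta^2$, this applies to all but $C\eta^2n$ marked cubes. Using (9) once more,
$$\tfrac14c'(M)n-C\eta^2n\le\sum_{Q\text{ marked}}|\Theta_Q(\hat w)-\Theta_Q(\beta)|\le C\sum_i|\hat w_i-\beta(x_i)|\le C\eta n .$$
This is impossible for small $\eta$. ∎

Infinitely smooth kernels need a different argument. A residual that is constant at most sample points must be almost constant on most of the cube. This imposes of the order of $n$ approximate linear equations on the weights, and vectors close to $\beta$ do not satisfy them.

**Proposition 11** (Lower bound for smooth kernels). *There are $A\in\mathbb N$ and $\theta_0\in(0,1)$, independent of $\Lambda$, with the following property. Consider KMM along a sequence of $n$. Suppose there are integers $k\to\infty$ and $L\ge1$ and numbers $s>0$, all depending on $n$, such that*
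$$A(kL)^d\le n\le2A(kL)^d,\qquad \sup_{t>0}t^k\bar\Lambda(t)\le2s^k\bar\Lambda(s),\qquad \theta:=\frac{s}{kL^2}\le\theta_0,$$
*and such that $\theta\ge\theta_0/4$ whenever $L>1$. Then $\mathbb P(\mathrm{MSD}\le\eta^2)\to0$ along this sequence for some $\eta>0$.*

**Proof** Use the grid of side $1/L$. Put $N=n/L^d$, $T=kL^2$ and $\tau=\bar\Lambda(s)$. Then
$$\int\min(1,t/T)^{k+1}\Lambda(dt)=\frac{k+1}{T^{k+1}}\int_0^Tt^k\bar\Lambda(t)\,dt\le2(k+1)\theta^k\tau .$$
Lemma 3, with $k+1$ in place of $k$, therefore gives $\sum_Q\psi_Q\le(C\theta)^k\tau$.

*Step 1: the residual is almost constant.* We have $N\ge Ak^d\to\infty$. Fix $A$ large. By Lemma 5, all but a fraction $o_P(1)$ of the cubes contain at least $cN$ source points, and these points are $(2k+d+2,\frac12)$-norming.

Suppose $\mathrm{MSD}\le\eta^2\le1$. By Lemma 6, at least half of the points are free in all but a further fraction $C\eta^2$ of the cubes. Also $|\hat\mu|(\mathbf X)\le Cn$. Hence the uniform distances from $r$ to $\Pi_{2k+d+2}$ on the cubes sum to at most $Cn(C\theta)^k\tau$. Outside a fraction $1/k$ of the cubes, this distance is at most $CkN(C\theta)^k\tau$.

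Now apply (2) and Lemma 6, and use $N\le2Ak^d$. We obtain
$$|r-a|\le(C_1\theta)^k\tau\quad\text{on all but a fraction }C\eta^2+o_P(1)\text{ of the cubes}. \tag{11}$$
The constant $C_1$ does not depend on $\theta_0$ or $\eta$.

*Step 2: a large submatrix with controlled inverse.* Draw a second, independent source sample of size $n$. Let $Z$ be the unordered union of the two source samples, and let $\mathbf K$ be its Gram matrix. We claim that, for small $\theta_0$ and with probability tending to one, $Z$ determines a subset $\Xi$ such that
$$|\Xi|\ge c_2n,\qquad \max_Q|\Xi\cap Q|\le CN,\qquad \lambda_{\min}(\mathbf K_{\Xi\Xi})\ge(2C_1\theta)^k\tau. \tag{12}$$

Let $\mathbf G_t$ be the Gram matrix of $e^{-t|x-y|^2}$ on $\Xi$. For $t\ge s$, it is the entrywise product of $\mathbf G_s$ and a positive semidefinite matrix with unit diagonal. Schur's product theorem gives $\lambda_{\min}(\mathbf G_t)\ge\lambda_{\min}(\mathbf G_s)$. So the last part of (12) follows once $\lambda_{\min}(\mathbf G_s)\ge(2C_1\theta)^k$.

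First let $L=1$. With probability tending to one, $Z$ is $(k,\frac12)$-norming. Choose $\Xi\subset Z$ of cardinality $\dim\Pi_{\lfloor k/2\rfloor}\ge cn$ that maximizes the absolute value of the Vandermonde determinant. By Cramer's rule its Lagrange polynomials $P_z$ are bounded by $1$ on $Z$, and hence by $C^k$ on $\mathbf X$.

Let $\mu=\sum_{z\in\Xi}v_z\delta_z$. Lemma 4 with $P=P_z$, $x_0=z$ and $t=s=\theta k$ gives $|v_z|\le C^k\theta^{-k/4}\|\mu\|_s$. Thus $\lambda_{\min}(\mathbf G_s)\ge C_2^{-k}\theta^{k/2}$. Fix $\theta_0$ so small that
$$2C_1C_2\sqrt{\theta_0}\le1,\qquad 2C_1\theta_0\le e^{-2}.$$
This proves (12) for $L=1$.

Now let $L>1$. Take for $\Xi$ a maximal subset of $Z$ with mutual distances at least $h=R/(kL)$, where $R\ge1$ is a constant. Each cube of a grid with side comparable to $h$ meets $Z$ with probability bounded below. By the Efron–Stein inequality, a positive fraction of these cubes meet $Z$ with probability tending to one. Hence $|\Xi|\ge c(R)n$. Separation gives $|\Xi\cap Q|\le CN$.

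For $h$-separated points, Corollary 12.4 of Wendland (2005) gives
$$\lambda_{\min}(\mathbf G_s)\ge c\,(sh^2)^{-d/2}\exp\big(-C/(sh^2)\big),$$
with constants depending only on $d$. Here $sh^2=R^2\theta/k$ and $\theta\ge\theta_0/4$. For a large fixed $R$, the right side is eventually at least $e^{-2k}\ge(2C_1\theta)^k$. This proves (12).

*Step 3: the sample labels are random.* Run KMM on each source sample, with the same target sample. Let $E$ be the event that both runs have $\mathrm{MSD}\le\eta^2$. The runs are i.i.d. given the target sample, so $\mathbb P(E)\ge\mathbb P(\mathrm{MSD}\le\eta^2)^2$. It suffices to show that $\mathbb P(E)\to0$.

Let $\varsigma_z=\pm1$ record the sample to which $z\in Z$ belongs. Let $v_z$ be $\varsigma_z$ times the weight of $z$, and put $v_z^0=\varsigma_z\beta(z)$. On $E$ we have $|v-v^0|\le\eta\sqrt{2n}$ in the Euclidean norm. The vector $\mathbf Kv$ is the difference of the two residuals on $Z$.

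By (11) and (12), on $E$ and outside an event of vanishing probability, there is a set $\Xi'\subset\Xi$ with $|\Xi\setminus\Xi'|\le C\eta^2n$ on which $\mathbf Kv$ is within $2(C_1\theta)^k\tau$ of a constant. Consider the subspace
$$V(\Xi')=\Big\{\mathbf Ku:\ \operatorname{supp}u\subset\Xi',\ \sum_zu_z=0\Big\}.$$
For small $\eta$ its dimension is $|\Xi'|-1\ge c_2n/2$. For $u$ as in its definition,
$$|\langle\mathbf Ku,v\rangle|\le2(C_1\theta)^k\tau\sqrt{2n}\,|u|,\qquad |\mathbf Ku|\ge(2C_1\theta)^k\tau|u| .$$
So the orthogonal projection of $v$ onto $V(\Xi')$ has norm at most $2^{1-k}\sqrt{2n}$. For large $k$ it follows that
$$|\operatorname{Proj}_{V(\Xi')}v^0|\le2\eta\sqrt n. \tag{13}$$

Fix $Z$ and $\Xi'$. If the $\varsigma_z$ were independent uniform signs, the square of the left side of (13) would be a quadratic form in them with mean at least $b^2c_2n/2$. Its matrix has order $2n$ and operator norm at most $b_0^2$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it would be at most $b^2c_2n/4$ with probability at most $2e^{-c_3n}$, where $c_3$ does not depend on $\eta$.

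Given $Z$, the actual labels are independent signs conditioned to sum to zero. This conditioning multiplies the bound by at most $2n+1$. For small $\eta$ there are at most $e^{c_3n/2}$ admissible sets $\Xi'$, and $4\eta^2\le b^2c_2/4$. A union bound gives $\mathbb P(E)\to0$. ∎

We can now combine the three propositions.

**Theorem 12** *Under Assumptions 1 and 2, and for any $B\in(b_0,\infty]$ and $\epsilon_n\in[0,\infty]$, the KMM weights are consistent if and only if*
$$\lim_{h\to0}\frac{\kappa(0)-\kappa(2h)}{\kappa(0)-\kappa(h)}=1. \tag{14}$$
*In particular, they are inconsistent whenever $K$ is Hölder continuous.*

**Proof** We have $\kappa(0)-\kappa(h)=h^2\int_0^\infty e^{-th^2}\bar\Lambda(t)\,dt$, and this function is monotone in $h$. By Karamata's Tauberian theorem and the monotone density theorem (Bingham et al., 1987, Section 1.7), (14) holds if and only if $\bar\Lambda$ is positive and slowly varying at infinity. Also, (14) implies that $\kappa(0)-\kappa(h)$ decays more slowly than any power of $h$, which excludes Hölder continuity.

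Suppose that $\bar\Lambda$ is slowly varying. By Karamata's theorem,
$$\int_{[0,t_n)}\frac t{t_n}\Lambda(dt)=\frac1{t_n}\int_0^{t_n}\bar\Lambda(t)\,dt-\bar\Lambda(t_n)=o(\bar\Lambda(t_n)).$$
For every $R>1$, the remaining part of $\rho_1$ is at most $\bar\Lambda(t_n)-\bar\Lambda(Rt_n)+R^{-d/2}\bar\Lambda(t_n)$. So $\rho_1=o(\bar\Lambda(t_n))$, and Proposition 9 gives consistency.

Now suppose that (14) fails. We distinguish two cases.

First let $\sup_tt^k\bar\Lambda(t)$ be finite for all $k$. For each $k$, choose $s$ attaining at least half of this supremum. Let $L$ be the least positive integer with $s/(kL^2)\le\theta_0$, and put $n=A(kL)^d$. Proposition 11 applies along this sequence.

In the other case $\bar\Lambda$ is positive, and $u_j=2^{k_0j}\bar\Lambda(2^j)$, $j\ge0$, is unbounded for some integer $k_0\ge1$. Since $\bar\Lambda$ is monotone and not slowly varying, there is $\delta\in(0,\frac12]$ such that
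$$\Lambda([2^j,2^{j+1}))\ge\delta\bar\Lambda(2^j) \tag{15}$$
for infinitely many $j$.

Call $j$ a *record* if $u_j\ge u_i$ for all $i\le j$. There are infinitely many records. If (15) fails at a record $j$, then $u_{j+1}\ge u_j$, so $j+1$ is also a record. Hence infinitely many records satisfy (15).

For such a $j$ put $n=\lceil2^{jd/2}\rceil$, so that $2^j\le t_n\le2^{j+2}$. With $k=k_0+1$, the record property gives
$$\Gamma_k\le2^{-kj}\Lambda([0,1))+\sum_{0\le i<j}2^{k(i+1-j)}\bar\Lambda(2^i)+\bar\Lambda(2^j)\le C\bar\Lambda(2^j).$$
Together with (15), this gives (8) for a suitable constant. Proposition 10 shows that the weights are inconsistent. ∎

For kernels of finite smoothness we can say exactly how much regularization is needed.

**Theorem 13** *Under Assumptions 1 and 2, let $\bar\Lambda(t)\asymp t^{-\nu}$ as $t\to\infty$, with $\nu>0$, and let $\lambda_n\to0$. With or without the constraints (4), the weights are consistent if and only if*
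$$\lambda_n\,n^{1+2\nu/d}\to\infty. \tag{16}$$
*For KMM, both $\mathrm{MSD}$ and $1/\mathrm{MSD}$ are $O_P(1)$, even when $B=\infty$.*

**Proof** Take $k>\nu$ and $A$ large. Then $\Gamma_k$, $\bar\Lambda(t_n)$ and $\Lambda([t_n/A,At_n])$ all have order $n^{-2\nu/d}$. If (16) holds, apply part 1 of Proposition 9. If it fails, (8) holds along a subsequence after enlarging $A$, and Proposition 10 applies. For KMM, (8) holds along the whole sequence, and part 2 of Proposition 9 applies because $\rho_k\le\Gamma_k$. ∎

**Corollary 14** *Under Assumption 1, let $p\ne q$. There is no deterministic sequence $s_n>0$ for which KMM with the kernels $e^{-s_n|x-y|^2}$ is consistent.*

**Proof** Pass to a subsequence along which $s_n/t_n$ converges in $[0,\infty]$. If the limit is positive and finite, Proposition 10 applies.

If the limit is infinite, then eventually $K_-=0$. The constants in (7) do not depend on $\Lambda$, so (7) with $w=\mathbf 1$ gives $\|\hat w\|_n\le1+o_P(1)$. But $\|\beta\|_{L_2(p)}>1$.

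If the limit is zero, put $k(L)=\lfloor(n/A)^{1/d}/L\rfloor$ and take the least $L\ge1$ with $s_n\le\theta_0k(L)L^2$. Then $L=o(n^{1/d})$, so $k(L)\to\infty$. For $L>1$, minimality gives $\theta\ge\theta_0/4$. Proposition 11 applies with $s=s_n$. ∎

**Remark 15** The Matérn kernel of smoothness $\nu$ has $\bar\Lambda(t)\asymp t^{-\nu}$, and $\mathcal H_K$ is the Sobolev space of order $\nu+d/2$. The supremum $\mathcal N_\infty(\lambda)$ of its regularized Christoffel function has order $\lambda^{-d/(2\nu+d)}$, as does the effective dimension $\mathcal N(\lambda)$; compare Pauwels et al. (2018). So (16) reads
$$\mathcal N_\infty(\lambda_n)=o(n).$$
The rates of Nguyen et al. (2023) hold in stronger norms, for $\beta\in\mathcal H_K$ and $\mathcal N(\lambda)\le n\lambda$. The penalty of Hirshberg and Wager (2021) corresponds to $\lambda_n\asymp1/n$. Theorem 13 reaches smaller parameters than both and shows where consistency ends.

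There is a parallel with kernel interpolation of noisy responses. In fixed dimension such interpolation is inconsistent for Laplace and certain Sobolev kernels (Rakhlin and Zhai, 2019; Buchholz, 2022), while spiky kernels can make it consistent (Haas et al., 2023). The idea that high frequencies act as a penalty comes from this literature; see also Bartlett et al. (2020). Those results concern a linear estimator and independent response noise. KMM is nonlinear, and its only noise comes from the locations of the points.

## 5. Limit law of the weights for analytic kernels

In this section we consider KMM for two types of kernel.

- **Type G:** $\Lambda$ has bounded support. This covers the Gaussian kernel, finite sums of Gaussians, and their sums with a constant. We put $\omega(k)=k\log k$.
- **Type Q:** $e^{-Ct}\le\bar\Lambda(t)\le e^{-ct}$ for large $t$. This covers the inverse multiquadrics $(1+|x-y|^2)^{-\gamma}$, $\gamma>0$, for which $\Lambda$ is a gamma distribution. We put $\omega(k)=k$.

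Constants may now depend on $\Lambda$. We bound the optimal discrepancy from both sides. The lower bound uses only that the weights are nonnegative.

**Proposition 16** *For a kernel of type G or Q, with probability tending to one,*
$$\inf_{w\ge0}\|\mu_w\|_K\ge\exp\big\{-C\omega\big((n/\log n)^{1/d}\big)\big\}.$$

**Proof** Put $h=(c\log n/n)^{1/d}$ with $c$ small. The cube $\mathbf X$ contains at least $c'n/\log n$ disjoint balls of radius $h$. Each contains no source point with probability at least $n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of the balls is empty with probability tending to one. Choose its centre $x_0$ as a function of the source sample, and write $u=x-x_0$.

Let $j$ be an odd integer with $R\le jh\le2R$, where $R\ge1$ is a large constant. With $T_j$ the Chebyshev polynomial, put
$$S(x)=\prod_{l=1}^d\Big(\frac{T_j(u_l)}{ju_l}\Big)^4,\qquad P(x)=(h^2-|u|^2)S(x).$$
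Since $|T_j(v)|=|\sin(j\arcsin v)|$ for $|v|\le1$, we have $0\le S\le\prod_l\min(1,|ju_l|^{-4})$ on $\mathbf X$, and $S\ge c$ for $|u|\le1/j$. Consequently,
$$\int S\,dq\asymp j^{-d},\qquad \int j^2|u|^2S\,dq\le Cj^{-d}.$$
Both integrands are bounded by a constant, and $mj^{-d}\to\infty$. By Chebyshev's inequality, the same estimates hold for the empirical target measure $\hat q$ with probability tending to one. Their constants do not depend on $R$.

For $0<t\le h^{-2}$ and large $R$ we obtain
$$\int Pe^{-t|u|^2}d\hat q\ge h^2\!\int S\,d\hat q-2\int|u|^2S\,d\hat q\ge j^{-d-2}.$$
On the other hand, $P\le0$ at every source point. Thus $\int Pe^{-t|u|^2}d\mu_w\le-nj^{-d-2}$ for all $w\ge0$. The polynomial $P$ has degree at most $4dj$ and is bounded by a constant on $\mathbf X$. Lemma 4 gives
$$\|\mu_w\|_t\ge C^{-j}\min(1,t/j)^{2dj}\qquad(0<t\le h^{-2}).$$

For type G, integrate the square of this bound over a compact subinterval of $(0,\infty)$ with positive $\Lambda$-mass. For type Q, integrate over $[j,C'j)$, whose mass is at least $\frac12e^{-Cj}$ when $C'$ is large. In both cases $\|\mu_w\|_K\ge e^{-C\omega(j)}$, and $j\asymp(n/\log n)^{1/d}$. ∎

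**Proposition 17** *Let the kernel be of type G or Q, and fix $\alpha\in(0,1)$. There is $c>0$ such that, with probability tending to one, either fewer than $\alpha n$ KMM weights are free or*
$$\|\hat\mu\|_K\le\exp\{-c\,\omega(n^{1/d})\}.$$

**Proof** The residual is defined on all of $\mathbb R^d$. For each unit vector $e$, the reproducing property gives
$$|\partial_e^kr|\le\Big(\frac{(2k)!}{k!}\int t^k\Lambda(dt)\Big)^{1/2}\|\hat\mu\|_K\le
\begin{cases}C^{k+1}\sqrt{k!}\,\|\hat\mu\|_K&\text{for type G},\\ C^{k+1}k!\,\|\hat\mu\|_K&\text{for type Q}.\end{cases} \tag{17}$$

Take a grid of small fixed side $\ell$. By Lemma 5, with probability tending to one, the source points in every grid cube are $(k,\alpha)$-norming for $k=\lfloor c(\alpha,\ell)n^{1/d}\rfloor$. The constant $C_\alpha$ does not depend on $\ell$.

Suppose that at least $\alpha n$ indices are free. Then, in some cube $Q$, at least a fraction $\alpha$ of the points are free. At these points $r=a$, and in particular $|a|\le C\|\hat\mu\|_K$. By (2), (17) and Taylor's formula,
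$$\sup_Q|r-a|\le(CC_\alpha\ell)^k\|\hat\mu\|_K,$$
with an extra factor $(k!)^{-1/2}$ for type G. For small $\ell$, the bound is at most $e^{-c\omega(k)}\|\hat\mu\|_K$ for both types.

Restrict $r-a$ to a line through the centre of $Q$. By (17), it extends holomorphically to a strip of fixed width, where it is bounded by $C\|\hat\mu\|_K$. The line meets $Q$ in a segment of length at least $\ell$. In the strip, the harmonic measure of this segment is bounded below at all real points within distance $\sqrt d$ of it. The two-constants theorem gives
$$\sup_{\mathbf X}|r-a|\le Ce^{-c\omega(k)}\|\hat\mu\|_K .$$

The kernel is bounded below on $\mathbf X\times\mathbf X$ by a positive constant, and $J(\hat w)\le J(\mathbf 1)\le Cn^2$. Since $\hat w\ge0$, this implies $|\hat\mu|(\mathbf X)\le Cn$. Finally, $a\hat\mu(\mathbf X)\le0$ by Lemma 6, so
$$\|\hat\mu\|_K^2=\int r\,d\hat\mu\le\int(r-a)\,d\hat\mu\le Cne^{-c\omega(k)}\|\hat\mu\|_K .$$
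The claim follows because $k\asymp n^{1/d}$. ∎

For large $n$, the bounds in the two propositions cannot both hold. This determines the weights.

**Theorem 18** *Under Assumptions 1 and 2, let the kernel be of type G or Q. Then only $o_P(n)$ KMM weights lie strictly between $0$ and $B$. If $b_0<B<\infty$, then for every bounded measurable $g$,*
$$\frac1n\sum_{i:\,\hat w_i=B}g(x_i)\to\int g\,\frac\beta B\,dp,\qquad \frac1n\sum_{i:\,\hat w_i=0}g(x_i)\to\int g\Big(1-\frac\beta B\Big)dp,$$
*and*
$$\|\hat w\|_n^2\to B,\qquad \mathrm{MSD}\to\int\beta(B-\beta)\,dp .$$
*If $B=\infty$, then $\mathrm{MSD}\to\infty$.*

**Proof** We have $\omega((n/\log n)^{1/d})=o(\omega(n^{1/d}))$. Propositions 16 and 17 therefore show that, for each $\alpha>0$, fewer than $\alpha n$ weights are free with probability tending to one.

Let $B<\infty$. Then $\hat w_i=B\,\mathbf 1\{\hat w_i=B\}$ and $\hat w_i^2=B\hat w_i$ for all but $o_P(n)$ indices. All four limits follow from Lemma 8.

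Let $B=\infty$. By (5), $n^{-1}\sum_i\hat w_iK(x_i,0)\to\int K(\cdot,0)\,dq>0$. So $\sum_i\hat w_i\ge cn$ with probability tending to one. Only $o_P(n)$ terms are nonzero, and the Cauchy–Schwarz inequality gives $\|\hat w\|_n\to\infty$. ∎

**Remark 19** Rejection sampling with envelope $B$ keeps $x_i$ with probability $\beta(x_i)/B$ and gives it weight $B$. Theorem 18 says that the pairs $(x_i,\hat w_i)$ have the same limiting empirical law. Since $w_i^2\le Bw_i$, this is the worst limit of $\mathrm{MSD}$ possible for weights in $[0,B]$ that converge weakly to $\beta$. The effective sample size $(\sum_i\hat w_i)^2/\sum_i\hat w_i^2$ is asymptotically $n/B$.

Nearest-neighbour matching with a fixed number of neighbours is also known to be inefficient (Abadie and Imbens, 2006). For KMM the loss is set by $B$, a parameter meant only as a safeguard.

## 6. Illustrations

The table lists one or two kernels for each of the three behaviours found above, under Assumption 1.

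| $\kappa(h)$ | MSD of the KMM weights |
|---|---|
| $1-1/\log(e+h^{-2})$ | tends to $0$ |
| $e^{-h}$, or any Matérn kernel | stays away from $0$ and $\infty$, even if $B=\infty$ |
| $e^{-h^2/2}$, or $(1+h^2)^{-1/2}$ | tends to $B-\int\beta^2dp$ |

The first kernel satisfies Assumption 2 because $1/\log(e+1/u)$ is a complete Bernstein function (Schilling et al., 2012, Chapter 7) that increases from $0$ to $1$. The kernel $1+e^{-h^2/2}$ used by Nguyen et al. (2023) belongs to the last row. The three rows resemble the benign, tempered and catastrophic regimes described for interpolation by Mallinar et al. (2022).

The failure of the weights carries over to the averages for which they are used. Suppose that we observe $y_i=f(x_i)+\varepsilon_i$ and estimate $\int f\,dq$. Let the errors be i.i.d., independent of both samples, with mean zero and finite variance $\sigma^2$.

**Corollary 20** *In the setting of Theorem 18, let $B<\infty$, $f\in\mathcal H_K$ and $n/m\to\zeta\ge0$. Then*
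$$\sqrt n\Big(\frac1n\sum_i\hat w_iy_i-\int f\,dq\Big)\ \Rightarrow\ N\big(0,\ \sigma^2V+\zeta\operatorname{Var}_qf\big).$$
*For KMM, $V=B$. For the scheme (3)–(4) with $\lambda_n=n^{-\gamma}$ and any fixed $\gamma>1$, $V=\int\beta^2dp$.*

**Proof** All moments of $\Lambda$ are finite, so $\Gamma_k=O(n^{-2k/d})$ for every $k$. In both cases, (5) gives $\|\hat\mu\|_K=o_P(\sqrt n)$. The left side therefore equals
$$\frac1{\sqrt n}\sum_i\hat w_i\varepsilon_i+\sqrt n\Big(\frac1m\sum_jf(x_j')-\int f\,dq\Big)+o_P(1).$$
By Theorem 18 or Proposition 9, $\|\hat w\|_n^2\to V$. The weights are bounded, so Lindeberg's theorem applies to the first term conditionally on both samples. The second term depends only on the target sample and obeys the central limit theorem. ∎

For example, let $p=q$ and take $B=1000$, the value used by Huang et al. (2006). The correct weights all equal one. In the limit, Gaussian KMM gives weight zero to 99.9% of the source sample and multiplies the noise variance by 1000. A penalty that decays like any fixed power of $n$ makes the weights consistent.

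These statements are asymptotic in a fixed dimension. The proof of Theorem 18 rests on a logarithmic gap, and the limit may be approached slowly. For Matérn kernels we have determined the order of $\mathrm{MSD}$ but not its limit.
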